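# Assets Defending Differential Games with Hidden Observations: Failure of Fixed Schedules and a Small-Cost Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic-Gaussian asset-defense game of Huang, Chen and Zhu, in which each player knows its own state and pays for every observation of the opponent's state. Here neither player is told when it is observed. We assume that the full-information Riccati equation is solvable, that the noise is nondegenerate, and that a matrix coupling the two controls does not vanish. For all positive prices, we show that no saddle point has a fixed observation schedule for both players, unless neither ever observes. We then solve the game for prices proportional to $\varepsilon^2\to0$. The upper and lower values agree up to $o(\varepsilon^3)$, over nonlinear controls of linear growth and adaptive, randomized observation times. The term of order $\varepsilon^3$ is governed by an explicit convex–concave game between the random phases of two observation clocks. Its saddle points yield strategies that are optimal to this order, and they describe the limiting observation phases of all such strategies. It follows that every fixed schedule loses at least order $\varepsilon^3$, whatever control accompanies it, and that the two observation problems do not decouple at this order.

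## I. Introduction

A vehicle that guards an asset and a vehicle that attacks it can seldom track each other continuously. Every position fix has a price. If the fix comes from a satellite or a passive sensor, the opponent does not know that it was taken. Linear-quadratic differential games are a standard model of such encounters [2], and Huang, Chen and Zhu [1] added priced observations to this model. For their defending assets differential game (DADG), they derive certainty-equivalent controls for schedules known to both players. They conclude that the Nash observation instances are deterministic, solve two independent optimization problems, and do not depend on the path of the asset.

The information sets in [1], however, do not contain the opponent's schedule. We study the game that these sets define, with control and observation chosen jointly. A player who can predict the opponent's next observation will move so as to enlarge the opponent's error until then. Schedules are therefore worth hiding, and each player's motion leaks information about its own schedule.

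Games with observation costs go back to Olsder [3]. Maity and Baras [4], [5] treated continuous-time linear-quadratic versions, and Huang and Zhu [6] a version in which observing exposes the observer. Maity [7] solved a noise-free game with one sensing-limited player through the escape times of a Riccati equation. He also pointed out the dilemma of an evader who does not know the next sensing time. Aggarwal, Başar and Maity computed optimal hidden sensing against an opponent held at its full-information strategy [8], and studied two-sided scheduling within a class of open-loop policies [9]. In [8] they list saddle-point strategies under one-sided or two-sided sensing limits as an open question. Periodic action with a secret random phase is known from the timing game FlipIt [10].

Our setting differs from these works in that it combines three features. Both players pay to observe, both schedules are hidden, and both players may change control and observation together, adaptively and at random. We keep the separate dynamics of [1].

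Under Assumption 1 below, the contributions are the following. First, at any positive prices, a pair of fixed schedules is never part of a saddle point unless both are empty (Theorem 1). Second, for prices proportional to $\varepsilon^2$, we determine the upper and lower values up to $o(\varepsilon^3)$, construct strategies with that accuracy, and prove a converse for their observation times (Theorem 2). Third, we locate where the decoupled picture ends. It is correct at orders $\varepsilon$ and $\varepsilon^2$. At order $\varepsilon^3$ randomization is necessary, and a player's schedule must depend on the opponent's price (Corollary 1). We do not prove that an exact saddle point exists at a fixed price.

Section II formulates the game, Section III contains the results, and Section IV applies them to simple motion. The longer estimates are in the Appendix.

### A. Notation

The index $p\in\{a,d\}$ denotes the attacker or the defender, and $q$ denotes the other player. We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,t_f]$ and are applied path by path. Time integrals without limits run over $[0,t_f]$. The fractional part of $x$ is $\{x\}$. The constants $c,C>0$ may change from line to line.

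## II. Defending an Asset with Hidden Observations

The states $x_a,x_d\in\mathbb R^n$ have known initial values and satisfy
$$dx_p=(A_px_p+\tilde B_pu_p)\,dt+\tilde C_p\,dw_p, \tag{1}$$
where $w_a,w_d$ are independent $n$-dimensional standard Wiener processes. The asset follows a known continuous path $x_s$. Player $p$ observes $x_q$ at the instances of a *schedule* $T_p=\{t_1<\dots<t_{N_p}\}\subset(0,t_f)$ and pays $O_p>0$ each time. We put $t_0=0$ and $t_{N_p+1}=t_f$, and call the intervals $[t_i,t_{i+1})$ *gaps*. The gap containing $t$ is $[\ell_p(t),\nu_p(t))$. The attacker minimizes, and the defender maximizes,
$$\begin{aligned}J=\mathbb E\Big[&\int\big(|u_a|^2-|u_d|^2+\omega_a^I|x_a-x_s|^2-\omega_d^I|x_d-x_a|^2\big)dt\\&+\omega_a|x_a(t_f)-x_s(t_f)|^2-\omega_d|x_d(t_f)-x_a(t_f)|^2+O_aN_a-O_dN_d\Big].\end{aligned}\tag{2}$$

Each player has an independent private seed $\zeta_p$, uniform on $[0,1]$. A *strategy* $\sigma_p$ is a Borel rule of the following kind.

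- The control $u_p(t)$ depends on $\zeta_p$, on $w_p|_{[0,t]}$, and on the records $(t_i,x_q(t_i))$ with $t_i\le t$.
- The instance $t_{i+1}>t_i$ is a stopping time of $w_p$, with the seed and the first $i$ records as parameters.

When $\tilde C_p$ is invertible, a player's own state and control reveal its own noise. This is therefore the information structure of [1] with a seed added. We require
$$N_p\le C_\sigma,\qquad |u_p(t)|\le U_\sigma(t)+C_\sigma\max_{t_i\le t}|x_q(t_i)|. \tag{3}$$
Here the constant $C_\sigma$ and the process $U_\sigma$ may depend on the strategy, $U_\sigma$ is a function of $(\zeta_p,w_p)$, and $\mathbb E\|U_\sigma\|^2<\infty$. Induction over the observation instances and Gronwall's inequality show that every pair of strategies produces a unique square-integrable play. A strategy has a *fixed schedule* if $T_p$ is a constant set.

Let $A=\operatorname{diag}(A_a,A_d)$. Let $Q$ and $Q_f$ be the matrices of the running and terminal quadratic forms in $x=(x_a,x_d)$ in (2). The full-information Riccati equation is
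$$-\dot K=KA+A^\top K+Q+K\operatorname{diag}(-\tilde B_a\tilde B_a^\top,\tilde B_d\tilde B_d^\top)K,\qquad K(t_f)=Q_f. \tag{4}$$
We denote the $n\times n$ blocks of $K$ by $K_{pp}$ and $K_{pq}$.

**Assumption 1.** Equation (4) has a solution on $[0,t_f]$. The matrices $\tilde C_a,\tilde C_d$ are invertible. For every $t\in[0,t_f]$, the matrix $\tilde B_a^\top K_{ad}(t)\tilde B_d$ is not zero.

This assumption is in force throughout.

## III. Theoretical Results

Put $\iota_a=-1$ and $\iota_d=1$. The full-information saddle point is $u_p^\circ(t,x)=\iota_p\tilde B_p^\top(Kx+\mathsf s)_p$, where $\mathsf s(t)$ is the feedforward term generated by $x_s$. Let $V^\circ$ be its value and $\bar x$ its noise-free trajectory. Let $\Psi_p$ be a fundamental matrix of $A_p+\iota_p\tilde B_p\tilde B_p^\top K_{pp}$, and set
$$z_p=\Psi_p^{-1}(x_p-\bar x_p),\quad B_p=\Psi_p^{-1}\tilde B_p,\quad C_p=\Psi_p^{-1}\tilde C_p,\quad G_p=\iota_p\tilde B_p^\top K_{pq}\Psi_q .$$
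These matrices are real-analytic in $t$. With $\alpha_p=u_p-u_p^\circ(t,x_p,\bar x_q)$ we have
$$dz_p=B_p\alpha_p\,dt+C_p\,dw_p,\qquad r_p:=u_p-u_p^\circ(t,x)=\alpha_p-G_pz_q, \tag{5}$$
$$G_pB_q=-(G_qB_p)^\top\neq0. \tag{6}$$
Every control can be written as
$$\alpha_p(t)=G_p(t)\Big[z_q(\ell_p(t))+\int_{\ell_p(t)}^tB_qG_qz_p\,ds\Big]+\gamma_p(t). \tag{7}$$
The choice $\gamma_p=0$ is the certainty-equivalent control of [1]. Suppose the schedule depends only on $\zeta_p$ and has bounded size, and $\gamma_p$ is a square-integrable causal function of $(\zeta_p,w_p)$. Then (7) defines a strategy satisfying (3).

Define
$$\xi_q(t)=\int_0^tC_q\,dw_q,\qquad y_q(t)=z_q(t)-\int_0^tB_qG_qz_p\,ds,\qquad e_p(t)=\xi_q(t)-\xi_q(\ell_p(t)),$$
$$n_p=G_pe_p,\qquad (H_pg)(t)=G_p(t)\int_{\ell_p(t)}^tB_qg\,ds. \tag{8}$$
Let $\mathcal F^p_t$ be generated by both seeds, the whole path $w_p$, and $w_q|_{[0,t]}$. The play is adapted to this filtration, and $w_q$ is a Wiener process in it. Call a process $g$ *$p$-blind* if $g\mathbf 1_{[t_i,t_{i+1})}$ is $\mathcal F^p_{t_i}$-measurable for every gap of $T_p$.

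**Lemma 1.** *In every play,*
$$J=V^\circ+\mathbb E\big[\|r_a\|^2-\|r_d\|^2+O_aN_a-O_dN_d\big], \tag{9}$$
$$r_p=\gamma_p-n_p-H_pr_q. \tag{10}$$
*Moreover:*

*(i) The pair $(T_p,\gamma_p)$ is a function of $(\zeta_p,w_p,y_q)$ determined by $\sigma_p$ alone. It uses $y_q$ only at the instances of $T_p$.*

*(ii) The law of $(\zeta_a,\zeta_d,w_p,y_q)$ has relative entropy at most $C\,\mathbb E\|r_q\|^2$ with respect to the law of $(\zeta_a,\zeta_d,w_p,\xi_q)$.*

*(iii) The processes $\gamma_p$ and $\nu_p$, and all functions of $(\zeta_a,\zeta_d,w_p)$, are $p$-blind. Every square-integrable $p$-blind $g$ satisfies $\mathbb E\langle e_p,g\rangle=0$.*

*Proof.* Equation (9) is the usual completion of squares, as in [1, Lemma 1]. By (5), $dy_q=B_qr_q\,dt+d\xi_q$. By (7), $r_p=\gamma_p-G_p[y_q-y_q(\ell_p)]$. Together these give (10).

The record $z_q(t_i)$ is determined by $y_q(t_i)$ and $z_p|_{[0,t_i]}$, so (i) follows by induction on $i$.

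For (ii) we use the following form of Girsanov's theorem [11, Proposition 1]. If $w$ is a Wiener process and $h$ is adapted, then the law of $w+\int_0^\cdot h\,dt$ has relative entropy at most $\frac12\mathbb E\|h\|^2$ with respect to Wiener measure. Apply this to $\int_0^\cdot C_q^{-1}dy_q$, conditionally on $(\zeta_a,\zeta_d,w_p)$.

For (iii), both $t_{i+1}$ and $\gamma_p|_{[t_i,t_{i+1})}$ are functions of $\zeta_p$, $w_p$ and the first $i$ records. The increments of $\xi_q$ after the stopping time $t_i$ are centered given $\mathcal F^p_{t_i}$. ∎

We call the law of $T_p$ obtained by putting $y_q=\xi_q$ in (i) the *reference law* of $\sigma_p$. It is the law of the schedule against an opponent who uses $u_q^\circ$. If $T_p$ depends only on the seed, it is simply the law of $T_p$.

**Remark 1.** The game (5), (9) does not involve $x_s$, except through the constant $V^\circ$. The independence from the asset's path found in [1] thus holds exactly. Exchanging the players changes the sign of $J-V^\circ$ and preserves (6), so each statement below needs a proof for one player only.

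### A. The Failure of Fixed Observation Instances

**Theorem 1.** *Under Assumption 1, let $O_a,O_d>0$ be arbitrary. If both strategies in a saddle point have fixed schedules, then both schedules are empty.*

*Proof.* *Step 1: the cost under fixed schedules.* For fixed schedules, $H_a$ and $H_d$ are deterministic Volterra operators with bounded kernels. Hence
$$\gamma_p=v_p-H_p(n_q+H_qv_p) \tag{11}$$
determines a causal $p$-blind process $v_p$. The unique solution of (10) is then $r_p=v_p-n_p-H_pv_q$.

Call $v_q$ *local* if $v_q(t)$ is an integral against $dw_q$ over $[\ell_p(t),t]$ with a bounded deterministic kernel. Against a given $T_p$, player $q$ can realize any local $v_q$ through (11). If $v_q$ is local, then $n_p+H_pv_q$ is an integral of the same kind. Both are orthogonal in expectation to the $p$-blind processes $v_p$ and $n_q+H_qv_p$. So whenever at least one of $v_a,v_d$ is local,
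$$\begin{aligned}J&=V^\circ+O_aN_a-O_dN_d+\mathcal G_a(v_d)-\mathcal G_d(v_a),\\ \mathcal G_p(v)&=\mathbb E\|n_p+H_pv\|^2-\mathbb E\|v\|^2.\end{aligned} \tag{12}$$

On each gap of $T_p$ consider the following equation, which also appears in [7]:
$$-\dot\Pi=G_p^\top G_p+\Pi B_qB_q^\top\Pi,\qquad\Pi(t_{i+1})=0. \tag{13}$$
Call $T_p$ *safe* if $\Pi$ exists on every closed gap. All sufficiently fine schedules are safe. Put $\tilde e(t)=e_p(t)+\int_{\ell_p(t)}^tB_qv\,ds$. For safe $T_p$ and causal $v$, Itô's formula gives
$$\mathcal G_p(v)=\int\operatorname{Tr}(C_q^\top\Pi C_q)\,dt-\mathbb E\|v-B_q^\top\Pi\tilde e\|^2. \tag{14}$$
The unique maximizer is the feedback $v_q^*=B_q^\top\Pi\tilde e$, which is local. When both schedules are safe, let $\gamma_p^*$ and $\sigma_p^*$ correspond to $v_p^*$ through (11), and put $\mathcal V(T_a,T_d)=J(\sigma_a^*,\sigma_d^*)$.

Now let $(\sigma_a,\sigma_d)$ be a saddle point with fixed schedules, and suppose $T_a\ne\emptyset$.

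*Step 2: both schedules are safe.* The defender may deviate to a safe schedule and any local $v_d$. By (12) and (14), $\mathcal G_a$ is therefore bounded above on local processes.

Suppose that the solution of (13) for $p=a$ escapes at $s_0\in[t_i,t_{i+1})$. For $s\in(s_0,t_{i+1})$, apply the maximizing feedback on $[s,t_{i+1})$ with $\tilde e$ restarted from zero at $s$, and take $v=0$ elsewhere. The noise before $s$ is independent of this $v$ and contributes a nonnegative amount. Thus
$$\mathcal G_a(v)\ge\int_s^{t_{i+1}}\operatorname{Tr}(C_d^\top\Pi C_d)\,dt .$$
Since $\Pi\succeq0$, the function $h=1+\operatorname{Tr}\Pi$ satisfies $|\dot h|\le Ch^2$. Hence $h(t)\ge c/(t-s_0)$. As $C_d$ is invertible, the integral diverges when $s\downarrow s_0$, a contradiction. So $T_a$ is safe, and by symmetry so is $T_d$.

*Step 3: the defender uses $\gamma_d^*$ against every attacker.* By (12) and (14),
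$$J(\sigma_a,\sigma_d)\ge J(\sigma_a,\sigma_d^*)\ge\mathcal V(T_a,T_d)\ge J(\sigma_a^*,\sigma_d)\ge J(\sigma_a,\sigma_d).$$
All these numbers are equal. Therefore $v_d=v_d^*$ and $\gamma_d=\gamma_d^*$ in the play $(\sigma_a^*,\sigma_d)$. Note that $\gamma_d^*$ is a function of $w_d$ alone.

In that play, $y_a$ equals $\xi_a+\int_0^\cdot B_av_a^*\,ds$ plus a function of $w_d$. The increments of $\xi_a+\int_0^\cdot B_av_a^*\,ds$ over the gaps of $T_d$ are independent nondegenerate Gaussian vectors. So, given $(\zeta_d,w_d)$, the vector $(y_a(t))_{t\in T_d}$ has an everywhere positive density. The function in Lemma 1(i) thus returns $\gamma_d^*$ for Lebesgue-almost every value of this vector. By Lemma 1(ii), the vector has a conditional density in every other play as well. Hence $\gamma_d=\gamma_d^*$ in every play of $\sigma_d$.

*Step 4: a profitable shift.* Move one instance $t_i\in T_a$ to $t_i+\delta$. For small $|\delta|$ the new schedule $T_a^\delta$ is safe, and $\mathcal V(\delta)=\mathcal V(T_a^\delta,T_d)$ is differentiable. Both facts follow from the smooth dependence of (13) on its terminal time. Mark the objects belonging to $(T_a^\delta,T_d)$ with a superscript $\delta$, and let the attacker play $\sigma_a^{*,\delta}$.

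The residual in (14) is the image of $v_d-v_d^{*,\delta}$ under the identity minus a Volterra operator. By (11), the same holds for $\gamma_d^*-\gamma_d^{*,\delta}$. The kernels are bounded uniformly in $\delta$, so these maps and their inverses are uniformly bounded. Consequently
$$J(\sigma_a^{*,\delta},\sigma_d)\le\mathcal V(\delta)-c\,\mathbb E\|\gamma_d^*-\gamma_d^{*,\delta}\|^2. \tag{15}$$

We have $\gamma_d^*=B_d^\top\Pi\tilde e-H_d(G_a\tilde e)$. The kernel of $\tilde e(t)$ against $dw_d(s)$ is $\mathbf 1_{\{s<t<\nu_a(s)\}}(\mathrm{Id}+\mathcal O(t-s))C_d(s)$. Fix a small $\eta>0$. Take $s$ between $t_i$ and $t_i+\delta$, and $t\in(t_i+|\delta|,t_i+\eta)$. The kernel of the starred control at $(t,s)$ is

- $\mathcal O(|\delta|)$ for the schedule that observes just after $s$;
- $(B_d^\top\Pi C_d)(t_i^+)+\mathcal O(\eta)$ for the schedule that observes just before $s$.

The matrix $(B_d^\top\Pi C_d)(t_i^+)$ is not zero. Indeed, $\Pi(t_i^+)\succeq\int_{t_i}^{t_{i+1}}G_a^\top G_a\,dt$, the matrix $G_aB_d$ is nonzero at $t_i$, and $C_d$ is invertible. The Itô isometry now gives $\mathbb E\|\gamma_d^*-\gamma_d^{*,\delta}\|^2\ge c|\delta|$.

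Choose the sign of $\delta$ so that $\mathcal V'(0)\delta\le0$. For small $|\delta|$, the right side of (15) is smaller than $\mathcal V(0)=J(\sigma_a,\sigma_d)$. This contradicts the saddle-point property. ∎

**Remark 2.** The cost of a schedule is smooth in the observation instances, whereas the gain from surprising the opponent is of order $|\delta|$ in both directions. Satisfying a first-order condition on the instances therefore cannot remove the incentive to deviate.

### B. The Control Strategies

We next express the cost in a form suited to unknown schedules. Let $\phi_p(s,t)=|G_p(t)C_q(s)|^2$ and
$$f_p(T_p)=O_pN_p+\sum_{i=0}^{N_p}\iint_{t_i<s<t<t_{i+1}}\phi_p(s,t)\,ds\,dt .$$
This is the observation cost of [1], with the transition matrix of $\Psi_q$ in place of that of $A_q$. Define
$$m_p(t)=B_q(t)^\top\Big(\int_t^{\nu_p(t)}G_p^\top G_p\,ds\Big)e_p(t),\qquad b_p[T_p,T_q]=m_p-H_qn_p. \tag{16}$$
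For given schedules, both are causal linear functions of $w_q$. Finally put $k_p=r_p+n_p=\gamma_p-H_pr_q$.

**Lemma 2.** *If $T_a$ depends only on $\zeta_a$, then for every defender strategy*
$$J-V^\circ=\mathbb E\big[f_a+\|m_a\|^2-f_d-\|m_d\|^2+\|k_a-m_d\|^2-\|k_d-m_a\|^2\big]. \tag{17}$$
*In addition,*
$$k_q-m_p=\gamma_q-b_p-H_qk_p. \tag{18}$$

*Proof.* Since $t_{i+1}$ is $\mathcal F^p_{t_i}$-measurable, $\mathbb E[\|n_p\|^2+O_pN_p]=\mathbb Ef_p$. Also
$$(H_p^*n_p)(t)=B_q(t)^\top\int_t^{\nu_p(t)}G_p^\top G_pe_p\,ds$$
has conditional expectation $m_p(t)$ given $\mathcal F_t^p$. Together with Lemma 1(iii), this gives $\mathbb E\langle n_p,k_p\rangle=-\mathbb E\langle m_p,r_q\rangle$. Hence
$$\mathbb E\|r_p\|^2=\mathbb E\big[\|n_p\|^2+\|k_p\|^2+2\langle m_p,k_q-n_q\rangle\big].$$
The processes $m_a$ and $n_a$ are functions of $(\zeta_a,w_d)$, so they are $d$-blind. The processes $n_d$ and $m_d$ are $d$-blind matrices times $e_d$. Thus $\mathbb E\langle m_a,n_d\rangle=\mathbb E\langle m_d,n_a\rangle=0$. Substituting in (9) and completing squares gives (17). Equation (18) follows from the definitions. ∎

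When the gaps are short, $H_q$ is small. Then $b_p$ is approximately the correction $\gamma_q$ that player $q$ would use if it knew $T_p$. By randomizing $T_p$, player $p$ gains the resulting variance of $b_p$. We now compute this gain and the cost of obtaining it.

### C. The Observation Choices

From now on $O_p=\kappa_p\varepsilon^2$, where $\kappa_a,\kappa_d>0$ are fixed and $\varepsilon\to0$. By (6) and the invertibility of $C_q$, we have $\phi_p(t,t)>0$. Define the *clock* of player $p$ by
$$\lambda_p(t)=\sqrt{\phi_p(t,t)/(2\kappa_p)},\qquad\tau_p(t)=\int_0^t\lambda_p\,ds .$$
For a gap of clock length $\Delta$, the double integral in $f_p$ has a Taylor expansion
$$\kappa_p\big(\Delta^2+g_{p,1}\Delta^3+g_{p,2}\Delta^4+\mathcal O(\Delta^5)\big). \tag{19}$$
This defines smooth functions $g_{p,1},g_{p,2}$, evaluated at the clock midpoint of the gap. Put
$$F_p(\varepsilon)=\kappa_p\Big[-\varepsilon^2+\int\big(2\varepsilon+g_{p,1}\varepsilon^2+(g_{p,2}-g_{p,1}^2)\varepsilon^3\big)d\tau_p\Big],$$
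$$I_p(\theta)=\kappa_p\int\Big(\frac{d\theta}{d\tau_p}+g_{p,1}\Big)^2d\tau_p .$$

The *phase* of a schedule is the function $\theta$ with $\theta(t_i)=\tau_p(t_i)/\varepsilon-i$ for $0\le i\le N_p+1$, interpolated linearly in $\tau_p$. Thus the player observes whenever $\tau_p/\varepsilon-\theta$ is an integer. With $\beta_p^\varepsilon=\tau_p(t_f)/\varepsilon\bmod1$, the phase lies in $\Theta(\beta_p^\varepsilon)$, where
$$\Theta(\beta_p)=\{\theta\in H^1[0,t_f]:\ \theta(0)=0,\ \theta(t_f)\equiv\beta_p\bmod1\}.$$
We give these sets the uniform topology. Let $\Delta_i$ be the clock lengths of the gaps, and put $D(T_p)=\sum_i(\Delta_i-\varepsilon)^2$. Call $T_p$ *$R$-regular* if $D(T_p)\le R\varepsilon^3$.

**Lemma 3.** *For small $\varepsilon$ the following hold.*

*(i) Every schedule satisfies $f_p\ge F_p+cD-C\varepsilon^3$.*

*(ii) For fixed $R$, uniformly over $R$-regular schedules with phase $\theta$, we have $\Delta_i=(1+o(1))\varepsilon$, $I_p(\theta)\le C(1+R)$, and*
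$$f_p=F_p+\varepsilon^3I_p(\theta)+o(\varepsilon^3).$$

*(iii) Let $\theta\in\Theta(\beta_p^\varepsilon)$ satisfy $I_p(\theta)\le R_0$. Let $T_p[\theta]$ consist of the first times at which $\tau_p/\varepsilon-\theta$ reaches $1,\dots,N$, where $N+1=\tau_p(t_f)/\varepsilon-\theta(t_f)$. This schedule is $C(R_0)$-regular. Uniformly in $\theta$, its phase is $\theta+o(1)$ and $f_p\le F_p+\varepsilon^3I_p(\theta)+o(\varepsilon^3)$.*

The proof is in Appendix A.

For two or three points of the circle $\mathbb R/\mathbb Z$, let $\operatorname{arc}(\cdot)$ be the product of the lengths of the arcs into which they cut the circle. It is zero when two of the points coincide. Both functions are Lipschitz.

Call the clocks *resonant* if $\lambda_a/\lambda_d\equiv j_a/j_d$ for coprime positive integers $j_a,j_d$. In that case let $Z_p(\psi)=j_p(\psi+i)/j_q$, with $i$ uniform on $\{1,\dots,j_q\}$. Otherwise let $Z_p(\psi)$ be uniform on the circle. This is the position, on the clock of $p$, of a typical observation by an opponent with phase $\psi$. For three phase paths define
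$$W_p(\theta,\theta';\psi)=\int\rho_p\Big[\frac12\Big(1+\frac{\lambda_p}{\lambda_q}\Big)\operatorname{arc}(\theta,\theta')-\mathbb E\operatorname{arc}\big(\theta,\theta',Z_p(\psi)\big)\Big]dt, \tag{20}$$
where
$$M_p=B_q^\top G_p^\top G_pC_q,\qquad\rho_p=|M_p|^2/\lambda_p^3 .$$
We have $\rho_p>0$, because $M_pC_q^{-1}B_q=(G_pB_q)^\top G_pB_q\neq0$.

**Lemma 4.** *For each $\psi$, $W_p(\theta,\theta';\psi)$ is the squared distance between images of $\theta$ and $\theta'$ in a Hilbert space. For fixed $R$, as $\varepsilon\to0$,*
$$\mathbb E\sup\Big|\varepsilon^{-3}\big\|b_p[T_p,T_q]-b_p[T_p',T_q]\big\|^2-W_p(\theta,\theta';\psi)\Big|\to0,$$
$$\mathbb E\sup\Big|\varepsilon^{-3}\|m_p\|^2-\frac1{12}\int\rho_p\,dt\Big|\to0 .$$
*The suprema run over $R$-regular schedules $T_p,T_p',T_q$, with phases $\theta,\theta',\psi$.*

The proof is in Appendix B. Since the suprema are inside the expectation, the lemma also applies to schedules that depend on the noise.

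These two lemmas lead to the *phase game* with parameter $\beta=(\beta_a,\beta_d)$. Player $p$ chooses a law $\mu_p$ on $\Theta(\beta_p)$ with $\int I_p\,d\mu_p<\infty$. With $\theta_p,\theta_p'\sim\mu_p$, all independent, the attacker minimizes and the defender maximizes
$$\mathcal J(\mu_a,\mu_d)=\mathbb E\Big[I_a(\theta_a)-\tfrac12W_a(\theta_a,\theta_a';\theta_d)-I_d(\theta_d)+\tfrac12W_d(\theta_d,\theta_d';\theta_a)\Big]. \tag{21}$$
Its linearization in $\mu_d$ is
$$\Phi(\psi)=\mathbb E\Big[I_a(\theta_a)-\tfrac12W_a(\theta_a,\theta_a';\psi)-I_d(\psi)+W_d(\psi,\theta_d;\theta_a)-\tfrac12W_d(\theta_d,\theta_d';\theta_a)\Big]. \tag{22}$$
That is, $\int\Phi\,d\mu_d=\mathcal J$, and the derivative of $\mathcal J$ as $\mu_d$ moves toward the point mass at $\psi$ is $\Phi(\psi)-\mathcal J$.

**Proposition 1.** *The phase game has a saddle point carried by $\{I_a\le R_0\}\times\{I_d\le R_0\}$, with $R_0$ independent of $\beta$. Its value $\operatorname{val}(\beta)$ is continuous, and $\Phi\le\operatorname{val}(\beta)$ at this saddle point. Under any optimal law of either player, the distribution of $\theta(t)\bmod1$ has no atom for almost every $t$.*

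*Proof.* The sublevel sets of $I_p$ are compact, $I_p$ is lower semicontinuous, and $W_p$ is bounded and Lipschitz. By Lemma 4, $\frac12\mathbb EW_p$ is an average of variances. It is therefore concave in $\mu_p$, and it is linear in $\mu_q$.

Restrict both players to laws on $\{I_p\le R\}$. These laws form compact convex sets. On them, $\mathcal J$ is convex and lower semicontinuous in $\mu_a$, and concave and upper semicontinuous in $\mu_d$. Sion's theorem [12] gives a saddle point. At this point $\mu_d$ is carried by the maximizers of $\Phi$ on $\{I_d\le R\}$.

The oscillation of $\Phi+I_d$ and the minimum of $I_d$ are bounded independently of $R$ and $\beta$. For large $R$, these maximizers are therefore global and satisfy $I_d\le R_0$. So $\Phi\le\mathcal J(\mu_a,\mu_d)$ everywhere, and by concavity $\mu_d$ is an unrestricted best reply. The same argument applies to $\mu_a$. Continuity of the value follows by adding small linear functions of $t$ to the paths.

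Now take any saddle point, and let $\chi(t)=t(t_f-t)$. Let $\mu_p^s$ be the law of $\theta_p+s\varsigma\lambda_p\chi$, where $\varsigma$ is an independent fair sign. This changes $\mathbb EI_p$ by $\mathcal O(s^2)$. Replacing $\mu_q$ by $\mu_q^s$ acts on the law of $Z_p$ as a shift by $s\varsigma\lambda_p\chi$, whether or not the clocks are resonant.

For points $x,y,z$ of the circle, independent fair signs, and $h\downarrow0$, we have
$$\begin{aligned}\mathbb E\operatorname{arc}(x+h\varsigma,y+h\varsigma')-\operatorname{arc}(x,y)&=h\mathbf 1_{x=y}+o(h),\\ \mathbb E\operatorname{arc}(x+h\varsigma,y+h\varsigma',z)-\mathbb E\operatorname{arc}(x,y,z+h\varsigma)&=h\mathbf 1_{x=y}\operatorname{arc}(x,z)+o(h).\end{aligned}$$
Indeed, the functions are smooth at distinct points. If $x=y$, the signs separate the two points by $2h$ with probability $\frac12$. If $z$ equals exactly one of $x,y$, both terms on the left of the second line are $h\operatorname{arc}(x,y)+o(h)$.

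Since $\operatorname{arc}(x,z)\le\frac14$, dominated convergence gives
$$0\le\mathcal J(\mu_a^s,\mu_d)-\mathcal J(\mu_a,\mu_d^s)\le-\frac s8\sum_p\int\rho_p\lambda_p\chi\,\mathbb P\big(\theta_p(t)\equiv\theta_p'(t)\bmod1\big)\,dt+o(s).$$
Hence both probabilities vanish for almost every $t$. ∎

Let $\mu_a,\mu_d$ be laws for the parameter $\beta^\varepsilon$, with $I_p$ bounded on their supports. We define the strategy $\sigma_p[\mu_a,\mu_d]$ as follows. Player $p$ secretly draws $\theta_p\sim\mu_p$, observes at $T_p[\theta_p]$, and uses the control (7) with
$$\gamma_p=\int b_q\big[T_q[\theta],T_p[\theta_p]\big]\,\mu_q(d\theta). \tag{23}$$
This correction is linear in the player's own noise over the last $\mathcal O(\varepsilon)$ units of time. Put
$$V_0(\varepsilon)=V^\circ+F_a(\varepsilon)-F_d(\varepsilon)+\frac{\varepsilon^3}{12}\int(\rho_a-\rho_d)\,dt,\qquad V(\varepsilon)=V_0(\varepsilon)+\varepsilon^3\operatorname{val}(\beta^\varepsilon).$$
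The *loss* of an attacker strategy is $\sup_{\sigma_d}J-V(\varepsilon)$. The loss of a defender strategy is $V(\varepsilon)-\inf_{\sigma_a}J$.

**Theorem 2.** *Let Assumption 1 hold, and let $O_p=\kappa_p\varepsilon^2$ with $\varepsilon\to0$.*

*(i) If $(\mu_a,\mu_d)$ is a saddle point from Proposition 1 for $\beta^\varepsilon$, then both strategies $\sigma_p[\mu_a,\mu_d]$ have loss $o(\varepsilon^3)$. In particular, over all strategies of Section II,*
$$\inf_{\sigma_a}\sup_{\sigma_d}J=V(\varepsilon)+o(\varepsilon^3),\qquad\sup_{\sigma_d}\inf_{\sigma_a}J=V(\varepsilon)+o(\varepsilon^3).$$

*(ii) Conversely, take a sequence $\varepsilon\to0$ with $\beta^\varepsilon\to\beta$, and any strategies of player $p$ with loss at most $o(\varepsilon^3)$. Then the reference laws of their phases are tight in $C[0,t_f]$, and every limit point is optimal for $p$ in the phase game with parameter $\beta$.*

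The proof is in Appendix C.

**Corollary 1.** *In the setting of Theorem 2, the following hold.*

*(a) For each integer $j\ge1$ there is $c>0$ such that, for all small $\varepsilon$, every strategy that uses at most $j$ different schedules has loss at least $c\varepsilon^3$. This includes every fixed schedule, with any control.*

*(b) Fix $\kappa_a$. No family of reference laws for the attacker, indexed by $\varepsilon$, is compatible with loss $o(\varepsilon^3)$ for every $\kappa_d>0$. This holds even if the control is redesigned for each $\kappa_d$.*

*Proof.* If (a) failed, Theorem 2(ii) would give an optimal law carried by at most $j$ paths. This contradicts Proposition 1.

Suppose a family as in (b) exists. The quantities $\tau_a,I_a,\rho_a$ do not depend on $\kappa_d$, while $\lambda_a/\lambda_d=\sqrt{\kappa_d}\,h(t)$ for a fixed function $h>0$. Choose a subsequence along which $\beta_a^\varepsilon$ converges and the phase laws converge to some $\mu$.

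For all but countably many $\kappa_d$ the clocks are not resonant, and then neither $W_p$ depends on its last argument. By Theorem 2(ii), $\mu$ minimizes $\mathbb E[I_a-\frac12W_a]$ for each such $\kappa_d$. Divide by $\sqrt{\kappa_d}$ and let $\kappa_d\to\infty$. It follows that $\mu$ maximizes $\int\rho_ah\,\mathbb E\operatorname{arc}(\theta,\theta')\,dt$. Now
$$\mathbb E\operatorname{arc}(\theta(t),\theta'(t))=\frac16-\sum_{l\ne0}\frac{|\mathbb Ee^{2\pi\mathrm il\theta(t)}|^2}{2\pi^2l^2}\le\frac16,$$
and the left side tends to zero as $t\to0$. So $\mu$ achieves strictly less than $\frac16\int\rho_ah\,dt$.

On the other hand, add to a fixed path the term $U\chi(t)$. Here $U$ is uniform on $[0,1]$, and $\chi$ is smooth, vanishes at both endpoints, and equals $1$ outside small neighborhoods of them. Such laws come arbitrarily close to $\frac16\int\rho_ah\,dt$, a contradiction. ∎

**Remark 3.** By Lemma 3, $\inf f_p=F_p+\mathcal O(\varepsilon^3)$. The orders $\varepsilon$ and $\varepsilon^2$ of the value are thus given by two independent problems. Moreover, estimate (28) below applies to any regular fixed schedule with $\gamma_a=0$. A certainty-equivalent design based on minimizing $f_p$ therefore has loss $\mathcal O(\varepsilon^3)$ against a strategic opponent. Corollary 1(a) shows that this order is exact.

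## IV. Case Study

Consider planar simple motion, as in [1]. Let $A_p=0$, $\tilde B_p=\mathsf b\,\mathrm{Id}_2$ and $\tilde C_p=\mathsf c\,\mathrm{Id}_2$ with $\mathsf b,\mathsf c>0$. Take $\omega_p^I=0$, $\omega_p>0$ and $O_a=O_d=\varepsilon^2$.

**Proposition 2.** *For these data, Assumption 1 holds on every horizon. With $h=\mathsf b^2(t_f-t)$, we have*
$$K_{ad}=\mathsf k\,\mathrm{Id}_2,\qquad \mathsf k=\frac{\omega_d}{1+\omega_ah+\omega_a\omega_dh^2}.$$
*Both players have the clock $d\tau=\mathsf b\mathsf c\mathsf k\,dt$, and*
$$\tfrac12W_p(\theta,\theta';\psi)=\frac{\mathsf b^2}{\mathsf c^2}\int\big[\operatorname{arc}(\theta,\theta')-\operatorname{arc}(\theta,\theta',\psi)\big]d\tau .$$

*Proof.* Equation (4) makes the derivative of $K^{-1}$ constant, and gives
$$K^{-1}=\begin{bmatrix}\omega_a^{-1}+h&\omega_a^{-1}\\ \omega_a^{-1}&\omega_a^{-1}-\omega_d^{-1}-h\end{bmatrix}\otimes\mathrm{Id}_2 .$$
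(The sign of $h$ is opposite to the one printed in [1].) The $2\times2$ factor has determinant $-(1+\omega_ah+\omega_a\omega_dh^2)/(\omega_a\omega_d)<0$. So $K$ exists for all $t\le t_f$ and has the stated block. Next, $\phi_p(t,t)=2\mathsf b^2\mathsf c^2\mathsf k^2$ and $M_p=\mathsf b^3\mathsf c\,\mathsf k^2\mathrm{Id}_2$. Hence $\lambda_p=\mathsf b\mathsf c\mathsf k$ and $\rho_p=2(\mathsf b/\mathsf c)^2\lambda_p$. The clocks are resonant with $Z_p(\psi)=\psi$, and (20) gives the formula. ∎

In this example each player's phase enters the other's gain directly. The size of the gain is easy to read off. By Lemmas 2 and 4, an opponent who knows the schedule earns $\varepsilon^3\rho_p/12$ per unit time by exploiting it. If the phase is uniform modulo one, the two arc products have means $1/6$ and $1/60$. Secrecy then returns $3\varepsilon^3\rho_p/40$ per unit time, which is nine tenths of that amount. The phase is pinned modulo one at both ends of the horizon, and $I_p$ is the cost of spreading it out in between.

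## V. Conclusions

Under Assumption 1, the DADG with hidden observations has no saddle point in fixed schedules in which anyone observes. For small prices in a fixed ratio, the game is solved through order $\varepsilon^3$ by a convex–concave game between random clock phases. At that order the players must randomize, and their observation problems are coupled, although they remain independent of the asset's path. Exact saddle points at a fixed price, degenerate noise and noisy observations are not covered here.

## Appendix

### A. Proof of Lemma 3

We drop the index $p$. For a gap of clock length $\Delta=\varepsilon+\delta$, define
$$S=\frac1\kappa\iint_{\rm gap}\phi+\varepsilon^2-\int_{\rm gap}(2\varepsilon+g_1\varepsilon^2+g_2\varepsilon^3)\,d\tau .$$
Then $f-F=\kappa\sum S+\kappa\varepsilon^3\int g_1^2\,d\tau$. By (19) and the midpoint rule,
$$S=\delta^2+g_1\Delta\delta(2\varepsilon+\delta)+g_2\Delta(\Delta^3-\varepsilon^3)+\mathcal O(\Delta^5+\varepsilon^2\Delta^3). \tag{24}$$

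(i) Fix a small constant $\Delta_0$ and distinguish three cases.

- If $\Delta\le2\varepsilon$, then $S=\delta^2+\mathcal O(\varepsilon\Delta|\delta|+\varepsilon^4\Delta)\ge\frac12\delta^2-C\varepsilon^3\Delta$.
- If $2\varepsilon<\Delta\le\Delta_0$, then $\delta\ge\Delta/2$ and $S=\delta^2+\mathcal O(\Delta^3)\ge\frac12\delta^2$.
- If $\Delta>\Delta_0$, the double integral is bounded below, because $\phi\ge0$ and $\phi$ is positive near the diagonal. Hence $S\ge c\delta^2$ for small $\varepsilon$.

Summing over the gaps gives (i).

(ii) Regularity gives $|\delta|\le\sqrt R\,\varepsilon^{3/2}$ on every gap. With $\theta_\tau=d\theta/d\tau$ we have $\delta=\varepsilon\Delta\theta_\tau$. Hence $\int\theta_\tau^2\,d\tau\le2R$, and (24) becomes
$$S=\varepsilon^3\Delta\big[\theta_\tau^2+2g_1\theta_\tau+o(1)(1+\theta_\tau^2)\big].$$
Summing gives (ii).

(iii) The phase of $T[\theta]$ interpolates $\theta$ at the instances, and $\delta_i=\varepsilon(\theta(t_{i+1})-\theta(t_i))$. Thus $\Delta_i\le C\varepsilon$, and the Cauchy–Schwarz inequality gives $\delta_i^2\le C\varepsilon^3\int_{\rm gap}\theta_\tau^2\,d\tau$. So the schedule is regular, and the interpolation error is $\mathcal O(\sqrt\varepsilon)$. By Jensen's inequality and the smoothness of $g_1$, interpolation increases $I$ by at most $o(1)$. Now apply (ii). ∎

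### B. Proof of Lemma 4

Let $\Omega(t,h)=\max_{|s-t|\le h}|\xi_q(s)-\xi_q(t)|$. Its $l$-th moment is $\mathcal O(h^{l/2})$. For all regular schedules,
$$|m_p(t)|+|b_p(t)|\le C\varepsilon\,\Omega(t,C\varepsilon). \tag{25}$$

*Step 1: kernels.* Fix deterministic regular schedules. The kernels of $m_p(t)$ and $-H_qn_p(t)$ against $dw_q(s)$ vanish unless $0\le t-s\le C\varepsilon$. By (6), (8) and (16), up to errors $\mathcal O(\varepsilon^2)$ they equal
$$M_p(t)(\nu_p(s)-t)^+\qquad\text{and}\qquad M_p(t)\big(\min(\nu_p(s),t)-\max(s,\ell_q(t))\big)^+ .$$
A gap of length $h$ therefore contributes $(1+o(1))|M_p|^2h^4/12$ to $\mathbb E\|m_p\|^2$. Hence $\varepsilon^{-3}\mathbb E\|m_p\|^2\to\frac1{12}\int\rho_p\,dt$ uniformly. Adding the two kernels shows that $b_p(t)$ has kernel
$$M_p(t)\big(\nu_p(s)-\max(s,\ell_q(t))\big)^++\mathcal O(\varepsilon^2). \tag{26}$$

*Step 2: a lattice integral.* For real $\theta,\theta'$, let $\nu(s)$ and $\nu'(s)$ be the first points of $\theta+\mathbb Z$ and $\theta'+\mathbb Z$ after $s$. For $z\le x$ put
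$$\Xi(x,z)=\int_{-\infty}^x\Big[(\nu(s)-\max(s,z))^+-(\nu'(s)-\max(s,z))^+\Big]^2ds .$$
On an arc of length $\delta$ between the two lattices, $(\nu-\nu')^2=(1-\delta)^2$. So $(\nu-\nu')^2$ has mean $\operatorname{arc}(\theta,\theta')$. Let $\Lambda$ be the periodic mean-zero primitive of $(\nu-\nu')^2-\operatorname{arc}(\theta,\theta')$. We claim that
$$\Xi(x,z)=\big(\tfrac12+x-z\big)\operatorname{arc}(\theta,\theta')-\operatorname{arc}(\theta,\theta',z)+\Lambda(x). \tag{27}$$
Both sides have the same derivative in $x$, so it suffices to take $x=z$. By translation and symmetry, assume $\theta=0\le z\le\theta'=\delta\le1$. Then
$$\Xi(z,z)=z(1-\delta)^2+(1-\delta)(\delta-z)^2,\qquad\Lambda(z)=(1-\delta)(1-2\delta)(z-\delta/2).$$
The difference is $\frac12\delta(1-\delta)-z(\delta-z)(1-\delta)$, which proves (27).

*Step 3: averaging.* Let $U_p=\tau_p(t)/\varepsilon\bmod1$. At time $t$, the elapsed clock fractions of the current gaps are exactly $\{U_p-\theta(t)\}$, $\{U_p-\theta'(t)\}$ and $\{U_q-\psi(t)\}$. Rescale time near $t$ by $\lambda_p(t)/\varepsilon$, placing $t$ at $U_p$. By Lemma 3(ii), the nearby instances of $T_p$ and $T_p'$ lie within $o(1)$ of $\theta(t)+\mathbb Z$ and $\theta'(t)+\mathbb Z$. The point $\ell_q(t)$ lies within $o(1)$ of
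$$z=U_p-\frac{\lambda_p}{\lambda_q}\{U_q-\psi(t)\}.$$
By (26) and the Itô isometry, uniformly,
$$\varepsilon^{-3}\,\mathbb E\big|b_p[T_p,T_q](t)-b_p[T_p',T_q](t)\big|^2=\rho_p(t)\,\Xi(U_p,z)+o(1).$$

Regard $t$ as uniform on $[0,t_f]$. As $\varepsilon\to0$, the triple $(t,U_a,U_d)$ converges in law, and $(U_a,U_d)$ becomes independent of $t$.

- In the nonresonant case the limit is uniform on the torus. Indeed, each nontrivial integer combination of $\lambda_a,\lambda_d$ is analytic and not identically zero, so it has finitely many zeros. The corresponding Fourier coefficient, weighted by any smooth function of $t$, tends to zero by the Riemann–Lebesgue lemma.
- In the resonant case the same argument, applied to $\tau_a/j_a=\tau_d/j_d$, gives the limit $(j_aU,j_dU)$ with $U$ uniform.

In both cases each coordinate is uniform and $z\bmod1$ has the law of $Z_p(\psi(t))$. In the resonant case this follows from $z\equiv(j_p/j_q)(\psi+\lfloor j_qU-\psi\rfloor)$.

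The integrand is bounded. It is jointly continuous in $t$, $(U_a,U_d)$ and the phases, off the null set $U_q\equiv\psi(t)$. The phases lie in a compact set by Lemma 3(ii). Passing to subsequences shows that the time integral converges, uniformly in the schedules, to $\int\rho_p\,\mathbb E\,\Xi(U_p,z)\,dt$. By (27) this equals $W_p$. The definition of $\Xi$ exhibits it as a squared $L^2$ distance, which proves the first assertion of the lemma.

*Step 4: uniformity in the noise.* For deterministic schedules, the two squared norms in the lemma, divided by $\varepsilon^3$, have variance $\mathcal O(\varepsilon)$. This is because their integrands have bounded second moments and are independent at time distances greater than $C\varepsilon$. The convergence therefore holds in $L^1$ for each deterministic triple of schedules, at a uniform rate.

Fix a small $\eta>0$. By compactness, the regular triples can be split into classes in which corresponding phases differ by at most $\eta$. The number of classes is bounded independently of $\varepsilon$. Within a class, corresponding schedules have equally many instances, and corresponding instances differ by at most $C\eta\varepsilon$.

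Choose a representative of a class. Let $\mathcal N$ be the $C\eta\varepsilon$-neighborhood of its instances, which has measure at most $C\eta$. Passing to another member changes $e_p(t)$ by at most
$$\Omega(\ell_p(t),C\eta\varepsilon)+2\cdot\mathbf 1_{\mathcal N}(t)\,\Omega(t,C\varepsilon).$$
The processes $m_p$ and $b_p$ are images of $e_p$ under operators of norm $\mathcal O(\varepsilon)$. Changing $\nu_p$ and $\ell_q$ in these operators changes the images by at most $C\varepsilon(\eta+\mathbf 1_{\mathcal N}(t))\,\Omega(t,C\varepsilon)$.

These bounds involve only the representative. Hence the largest squared $L^2$ change of $m_p$ or $b_p$ within the class is at most a random variable of mean $C\eta\varepsilon^3$. By the independence used above, this variable has variance $\mathcal O(\varepsilon^7)$. Its maximum over the finitely many classes therefore has mean at most $(C\eta+o(1))\varepsilon^3$.

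Combine this with (25), the Cauchy–Schwarz inequality, the Lipschitz continuity of $W_p$, and the convergence for the representatives. Each expectation in the lemma has upper limit at most $C\sqrt\eta$. Let $\eta\to0$. ∎

### C. Proof of Theorem 2

Let $\mathbb P^\circ$ be the law of $(\zeta_a,\zeta_d,w_d,y_a)$ when $y_a=\xi_a$. Under $\mathbb P^\circ$, the defender's schedule has its reference law, and $\zeta_a$ is independent of the defender's data $(\zeta_d,w_d,y_a)$. Both parts of the theorem follow from one estimate.

**Lemma 5.** *Fix $R_0$ and $L$. Let $\mu_p$ be carried by $\Theta(\beta_p^\varepsilon)\cap\{I_p\le R_0\}$, and let the attacker use $\sigma_a[\mu_a,\mu_d]$. Let the defender use any strategy for which $\hat J:=\varepsilon^{-3}(J-V_0)\ge-L$. Let $\psi$ be the phase of $T_d$, and let $\mathcal A$ be the event that $T_d$ is $R$-regular. There is $C=C(R_0,L)$ such that, for each fixed $R\ge C$,*
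$$\mathbb P^\circ(\mathcal A^c)\le C/R+o(1),\qquad\hat J\le\mathbb E^\circ[\mathbf 1_{\mathcal A}\Phi(\psi)]+CR^{-1/4}+o(1).$$
*The $o(1)$ terms are uniform in the laws and in the defender's strategy.*

*Proof.* *Step 1: a priori bounds.* Put $X=\mathbb ED(T_d)$ and $Y=\mathbb E\|k_d-m_a\|^2$. The attacker's schedule is always regular. So $H_a$ has norm at most $C\varepsilon$, and $\mathbb E\|m_a\|^2+\mathbb E\|\gamma_a\|^2\le C\varepsilon^3$.

Condition at the start of each defender gap, and treat the gaps with $\Delta_i\le2\varepsilon$ and $\Delta_i>2\varepsilon$ separately. This gives
$$\mathbb E\|n_d\|^2\le C\,\mathbb E\sum\Delta_i^2\le C(\varepsilon+X),\qquad\mathbb E\|m_d\|^2\le C\,\mathbb E\sum\Delta_i^4\le C(\varepsilon^3+X).$$
Since $k_a=\gamma_a+H_an_d-H_ak_d$, we obtain $\mathbb E\|k_a\|^2\le C\varepsilon^3+C\varepsilon^2(X+Y)$. For a small constant $\eta>0$,
$$\|k_a-m_d\|^2-\|m_d\|^2\le\|k_a\|^2+2\|k_a\|\|m_d\|\le(1+\eta^{-1})\|k_a\|^2+\eta\|m_d\|^2 .$$
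Insert this in (17) and use Lemma 3. For small $\varepsilon$,
$$J-V_0\le C\varepsilon^3-cX-\tfrac12Y. \tag{28}$$
As $\hat J\ge-L$, the quantities $X$, $Y$, $\mathbb E\|k_p\|^2$ and $\mathbb E\|m_p\|^2$ are all at most $C\varepsilon^3$. In particular, $\mathbb P(\mathcal A^c)\le C/R$.

We also get $\mathbb E\|r_a\|^2=\mathbb E\|k_a-n_a\|^2\le C\varepsilon$. By Lemma 1(ii) and Pinsker's inequality,
$$d_{\rm TV}\big(\operatorname{Law}(\zeta_a,\zeta_d,w_d,y_a),\,\mathbb P^\circ\big)\le C\sqrt\varepsilon. \tag{29}$$
Thus such a defender learns almost nothing about the attacker's seed. The first claim follows.

*Step 2: irregular schedules.* On $\mathcal A^c$, Lemma 3(i) gives $f_d\ge F_d$ for large $R$. By (25) and the Cauchy–Schwarz inequality, $\mathbb E[\mathbf 1_{\mathcal A^c}\|\gamma_a\|^2]\le C\varepsilon^3R^{-1/2}$.

On gaps with $\Delta_i\le2\varepsilon$ we have $|n_d(t)|\le C\Omega(t,C\varepsilon)$. The longer gaps contribute at most $CX$ to $\mathbb E\|n_d\|^2$. Hence
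$$\mathbb E[\mathbf 1_{\mathcal A^c}\|k_a\|^2]\le C\varepsilon^3R^{-1/2}+C\varepsilon^5.$$
It follows that $\|k_a-m_d\|^2-\|m_d\|^2$ contributes at most $(CR^{-1/4}+o(1))\varepsilon^3$ to (17) on $\mathcal A^c$. On this event we discard the nonpositive term $-\|k_d-m_a\|^2$.

*Step 3: regular schedules.* On $\mathcal A$, both operators $H_p$ have norm at most $C\varepsilon$. Dropping $H_qk_p$ from (18) therefore changes the expected squares on $\mathcal A$ by $\mathcal O(\varepsilon^4)$. Apply Lemma 3 to $f_p$ and Lemma 4 to $\|m_p\|^2$. We find
$$\hat J\le\mathbb EI_a(\theta_a)+\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(-I_d(\psi)+\frac{\|\gamma_a-b_d\|^2}{\varepsilon^3}-\frac{\|\gamma_d-b_a\|^2}{\varepsilon^3}\Big)\Big]+CR^{-1/4}+o(1), \tag{30}$$
where $b_a$ and $b_d$ are evaluated at the actual schedules.

For independent copies $b',b''$ of a random element of a Hilbert space, and any fixed $b$,
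$$\|\mathbb Eb'-b\|^2=\mathbb E\|b'-b\|^2-\tfrac12\mathbb E\|b'-b''\|^2. \tag{31}$$
Apply this path by path to the average (23), and use Lemma 4. On $\mathcal A$, up to an error that tends to zero in $L^1$,
$$\frac{\|\gamma_a-b_d\|^2}{\varepsilon^3}=\int W_d(\psi,\theta;\theta_a)\,\mu_d(d\theta)-\frac12\iint W_d(\theta,\theta';\theta_a)\,\mu_d(d\theta)\mu_d(d\theta').$$
This expression and $I_d(\psi)$ are bounded on $\mathcal A$. By (29), their expectations may be taken under $\mathbb P^\circ$, where $\theta_a$ is independent of $T_d$.

*Step 4: the defender's correction.* It remains to bound the last square in (30) from below. By (25), on $\mathcal A$ we have $\|b_a\|\le\varepsilon^{3/2}\Upsilon$, where $\Upsilon$ depends only on $w_d$ and has bounded second moment. Restrict the expectation to $\mathcal A'=\mathcal A\cap\{\Upsilon\le\varepsilon^{-1/8}\}$.

Let $\hat\gamma$ be the projection of $\gamma_d$ onto the ball of radius $\varepsilon^{3/2-1/8}$ in $L^2[0,t_f]$. On $\mathcal A'$,
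$$\|\hat\gamma-b_a\|\le\|\gamma_d-b_a\|,\qquad\varepsilon^{-3}\|\hat\gamma-b_a\|^2\le4\varepsilon^{-1/4}.$$
By (29), replacing $\mathbb P$ with $\mathbb P^\circ$ changes the expectation of the last quantity on $\mathcal A'$ by $\mathcal O(\varepsilon^{1/4})$.

Under $\mathbb P^\circ$, condition on the defender's data. This fixes $\hat\gamma$, $T_d$, $w_d$ and $\mathcal A'$, while $\theta_a$ still has law $\mu_a$. By (31), the conditional mean of $\|\hat\gamma-b_a\|^2$ is at least
$$\frac12\iint\big\|b_a[T_a[\theta],T_d]-b_a[T_a[\theta'],T_d]\big\|^2\,\mu_a(d\theta)\mu_a(d\theta').$$
Since $\mathbb P^\circ(\mathcal A\setminus\mathcal A')\to0$, Lemma 4 gives
$$\varepsilon^{-3}\,\mathbb E\big[\mathbf 1_{\mathcal A}\|\gamma_d-b_a\|^2\big]\ge\tfrac12\mathbb E^\circ\big[\mathbf 1_{\mathcal A}W_a(\theta_a,\theta_a';\psi)\big]-o(1).$$
Substituting in (30) and comparing with (22) proves the lemma. ∎

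*Proof of Theorem 2(i).* Take $L>\max_\beta|\operatorname{val}(\beta)|$. A defender strategy with $\hat J<-L$ already satisfies $\hat J\le\operatorname{val}(\beta^\varepsilon)$. For all other strategies, Lemma 5 and the inequality $\Phi\le\operatorname{val}(\beta^\varepsilon)$ give
$$\hat J\le\operatorname{val}(\beta^\varepsilon)+CR^{-1/4}+o(1).$$
Let $\varepsilon\to0$ and then $R\to\infty$. The attacker's loss is at most $o(\varepsilon^3)$, and by symmetry so is the defender's. The lower value never exceeds the upper value, so all the statements in (i) follow.

*Proof of Theorem 2(ii).* By symmetry let $p=d$. Take any laws $\mu_a,\mu_d$ for the parameter $\beta$, with $I_a,I_d$ bounded on their supports. Adjust them to $\beta^\varepsilon$ by adding linear functions that tend to zero. Against $\sigma_a[\mu_a,\mu_d]$, the given defender strategies have $\hat J\ge\operatorname{val}(\beta)-o(1)$, so Lemma 5 applies.

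Its first claim and Lemma 3(ii) show that the reference phase laws are tight, and that any limit point $\bar\mu$ is carried by $\Theta(\beta_d)$.

In the second claim, $\Phi+I_d$ is bounded and continuous. Replace $I_d$ by $\min(I_d,l)$, which makes $\Phi$ larger, bounded and upper semicontinuous. Let $\varepsilon\to0$ along the subsequence, then $R\to\infty$, and then $l\to\infty$. We obtain
$$\operatorname{val}(\beta)\le\int\Phi\,d\bar\mu .$$
In particular, $\int I_d\,d\bar\mu<\infty$.

Now choose $\mu_d$ to be $\bar\mu$ conditioned on $\{I_d\le l\}$, and let $l\to\infty$. By (22), the inequality becomes $\operatorname{val}(\beta)\le\mathcal J(\mu_a,\bar\mu)$. The same truncation extends it to every admissible $\mu_a$. Hence $\bar\mu$ is optimal for the defender. ∎
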